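\documentclass[a4paper, 11pt]{article}

\usepackage{fullpage}
\usepackage[english]{babel}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=red]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mucol}{\mu_{\mathrm{col}}}
\newcommand{\murow}{\mu_{\mathrm{row}}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{On low-rank approximation in the maximum norm:\\ a short proof by column scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum-norm distance from an $m \times n$ matrix to the matrices of rank $r$ is at most of order $\sqrt{\log(mn)/r}$, times a factor that depends on its rank, coherences and spectral norm (Budzinskiy, Linear Algebra Appl, 2024). The usual proofs go through the concentration of a random quadratic form. We avoid this step by rescaling the columns of the standard Gaussian approximant. The rank stays the same, the error in each entry becomes conditionally Gaussian, and two one-line integrals complete the proof. The constant improves as well.
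\end{abstract}

\noindent\textbf{Keywords:} low-rank approximation, maximum norm, coherence, Gaussian matrices

\section{Introduction}

In the spectral and Frobenius norms, the error of the best rank-$r$ approximation of $X \in \Real^{m \times n}$ can be read off from the singular values. There is no such formula for the maximum norm $\|X\|_{\max} = \max_{i,j} |X(i,j)|$, and the distance
\begin{equation*}
    d_r(X) = \inf \big\{ \|X - Y\|_{\max} ~:~ \rank(Y) = r \big\}
\end{equation*}
can be small for a rank $r$ that is logarithmic in the size of $X$, even when the singular values do not decay at all.

The standard explanation starts from a factorization $X = AB^T$ with $A \in \Real^{m \times k}$ and $B \in \Real^{n \times k}$. Let $u_i^T$ and $v_j^T$ be the rows of $A$ and $B$, write $\|\cdot\|$ for the Euclidean norm, and put
\begin{equation*}
    \rho(A,B) = \max_{i,j} \|u_i\| \|v_j\|.
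\end{equation*}
Both factors are compressed with a \textit{standard Gaussian} matrix $G \in \Real^{k \times r}$, that is, one with independent $\mathcal{N}(0,1)$ entries:
\begin{equation}
\label{eq:standard}
    X \approx \frac{1}{r} (AG)(BG)^T.
\end{equation}
Srebro and Shraibman \cite[Lemma~5]{srebro} justified compression of this kind with the Johnson--Lindenstrauss lemma; see also \cite{alon2013, udell} and the historical account in \cite[Section~1.1]{bigdata}. The simplest self-contained analysis known to us is due to Juditsky, K{\i}l{\i}n\c{c} Karzan and Nemirovski.

\begin{theorem}[{\cite[Proposition~3.1]{juditsky}}]
\label{theorem:jkn}
If $r \geq 8 \log(4mn)$ then, with probability at least $1/2$, the maximum-norm error in \eqref{eq:standard} is at most $\rho(A,B) \sqrt{8 \log(4mn) / r}$.
\end{theorem}

Budzinskiy \cite{budzinskiy} expressed the error through intrinsic properties of $X$. Suppose that $X$ has rank $k$ and thin singular value decomposition $U \Sigma V^T$, where $\Sigma \in \Real^{k \times k}$. The \textit{coherences} of its column and row spaces are
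\begin{equation*}
    \mucol = \frac{m}{k} \max_{i} \|U^T e_i\|^2, \quad \murow = \frac{n}{k} \max_{j} \|V^T e_j\|^2.
\end{equation*}
The main result of \cite{budzinskiy}, derived there from the Hanson--Wright inequality, reads as follows.

\begin{theorem}[{\cite[Theorem~3.4]{budzinskiy}}]
\label{theorem:source}
There is an absolute constant $C > 0$ with the following property. If $X \in \Real^{m \times n}$ has rank $k \geq k_0 = C \log(4mn)$, if $\sqrt{k_0/k} \leq \varepsilon \leq 1$, and if $r$ is an integer with $k \geq r \geq k_0 / \varepsilon^2$, then some $Y \in \Real^{m \times n}$ of rank $r$ satisfies
\begin{equation}
\label{eq:goal}
    \|X - Y\|_{\max} \leq \varepsilon \frac{k}{\sqrt{mn}} \sqrt{\mucol \murow} \cdot \|X\|_2.
\end{equation}
\end{theorem}

\subsection{Contributions and outline}

Every entry of the approximant \eqref{eq:standard} is a quadratic form in $G$, and the work in the proofs above consists in showing that such forms concentrate around their means. Our observation is that the problem does not require this. The scalar $1/r$ can be replaced with any invertible diagonal matrix, even one that depends on $G$, without changing the rank. With the right choice, the part of the error that involves squares of Gaussian variables cancels identically.

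The resulting estimate of a single entry is not new. It is a least-squares slope, whose distribution is classical in statistics. The same normalization appears in the diagonal estimator of Bekas, Kokiopoulou and Saad \cite{bekas}, and a similar one in vector quantization \cite{gao}. After a rotation, our Lemma~\ref{lemma:ratio} is a theorem of Baston and Nakatsukasa \cite[Theorem~1]{baston} on the diagonal estimator, with better constants, and its proof is a condensed form of their conditioning argument. What we contribute is the use of this normalization as a rank-preserving column scaling, which we have not seen in earlier proofs of Theorems~\ref{theorem:jkn} and~\ref{theorem:source}.

Section~\ref{sec:scaling} contains the entire proof of Theorem~\ref{theorem:source}, with $C = 3$ and with $\log(mn)$ in place of $\log(4mn)$. It relies on none of the cited results. Section~\ref{sec:shrinkage} is an optional supplement that lowers the constant to $C = 2$. In Section~\ref{sec:discussion}, we compare the argument with the earlier ones. Logarithms are natural and $\N = \{1, 2, \ldots\}$.

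\section{Proof based on column scaling}
\label{sec:scaling}

Let $\xi$ be a standard Gaussian random variable and $\varphi$ its density. For every $t > 0$,
\begin{gather}
    \Pr\{ |\xi| > t \} = 2 \int_0^\infty \varphi(s + t) \, ds < 2 e^{-t^2/2} \int_0^\infty \varphi(s) \, ds = e^{-t^2/2}, \label{eq:tail} \\
    \E \, e^{-t^2 \xi^2 / 2} = \int_{-\infty}^{\infty} \varphi\big(s \sqrt{1 + t^2}\big) \, ds = (1 + t^2)^{-1/2}. \label{eq:integral}
\end{gather}

\begin{lemma}
\label{lemma:ratio}
Let $u, v \in \Real^k$ with $v \neq 0$, let $w$ be the component of $u$ orthogonal to $v$, and let $G \in \Real^{k \times r}$ be standard Gaussian. Then, for every $\varepsilon > 0$,
\begin{equation*}
    \Pr\left\{ \left| \frac{\|v\|^2}{\|G^T v\|^2} (G^T u)^T (G^T v) - u^T v \right| > \varepsilon \|w\| \|v\| \right\} < (1 + \varepsilon^2)^{-r/2}.
\end{equation*}
\end{lemma}
\begin{proof}
By homogeneity we may take $\|v\| = 1$, so that $u = (u^T v) v + w$. The vectors $g = G^T v \sim \mathcal{N}(0, I_r)$ and $h = G^T w \sim \mathcal{N}(0, \|w\|^2 I_r)$ are jointly Gaussian and uncorrelated, hence independent. Since $G^T u = (u^T v) g + h$, the error equals
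\begin{equation*}
    \frac{(G^T u)^T g}{\|g\|^2} - u^T v = \frac{h^T g}{\|g\|^2}.
\end{equation*}
Given $g$, it is distributed as $\|w\| \xi / \|g\|$, where $\xi \sim \mathcal{N}(0,1)$ is independent of $g$. By \eqref{eq:tail}, and then by \eqref{eq:integral} for each of the $r$ coordinates of $g$, the probability in question is at most
\begin{equation*}
    \Pr\big\{ |\xi| > \varepsilon \|g\| \big\} < \E \, e^{-\varepsilon^2 \|g\|^2 / 2} = (1 + \varepsilon^2)^{-r/2}. \qedhere
\end{equation*}
\end{proof}

The normalizing factor in Lemma~\ref{lemma:ratio} does not depend on $u$, so one factor serves a whole column of the matrix.

\begin{theorem}
\label{theorem:main}
Let $X \in \Real^{m \times n}$ have rank $k$, let $\varepsilon \in (0,1]$, and let $r \in \N$ satisfy $k \geq r \geq 3 \log(mn) / \varepsilon^2$. Then \eqref{eq:goal} holds for some $Y \in \Real^{m \times n}$ of rank exactly $r$. In particular, Theorem~\ref{theorem:source} holds with $C = 3$.
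\end{theorem}
\begin{proof}
Take $A = U\Sigma$ and $B = V$, with rows $u_i^T$ and $v_j^T$. Then $X(i,j) = u_i^T v_j$ and, by the definition of the coherences,
\begin{equation}
\label{eq:rows}
    \|u_i\| \|v_j\| \leq \|X\|_2 \|U^T e_i\| \|V^T e_j\| \leq \frac{k}{\sqrt{mn}} \sqrt{\mucol \murow} \cdot \|X\|_2.
\end{equation}
Draw a standard Gaussian $G \in \Real^{k \times r}$ and set
\begin{equation}
\label{eq:scaled}
    Y = (AG)(BG)^T D, \quad D = \mathrm{diag}\left( \frac{\|v_1\|^2}{\|G^T v_1\|^2}, \ldots, \frac{\|v_n\|^2}{\|G^T v_n\|^2} \right).
\end{equation}
If $v_j = 0$, we put $D(j,j) = 1$; the $j$th columns of $X$ and $Y$ are then both zero. Almost surely, $D$ is well defined and invertible and $\rank(G) = r$. As $A$ and $B$ have full column rank, so do $AG$ and $BG$, whence $\rank(Y) = r$.

By concavity, $\log(1 + \varepsilon^2) \geq \varepsilon^2 \log 2 \geq \frac{2}{3} \varepsilon^2$. Lemma~\ref{lemma:ratio}, in which $\|w\| \leq \|u\|$, therefore gives
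\begin{equation*}
    \Pr\big\{ |X(i,j) - Y(i,j)| > \varepsilon \|u_i\| \|v_j\| \big\} < (1 + \varepsilon^2)^{-r/2} \leq e^{-r \varepsilon^2 / 3} \leq \frac{1}{mn}
\end{equation*}
for all $i$ and $j$. With positive probability none of these $mn$ events occurs, and then \eqref{eq:goal} follows from \eqref{eq:rows}.
\end{proof}

\begin{remark}
The other approximation theorem of \cite{budzinskiy}, Theorem~2.3 there, is also a consequence. It assumes $k > r \geq 108 \log(m+n+1) / \varepsilon^2$ with $\varepsilon < 1$, so Theorem~\ref{theorem:main} applies with $2\varepsilon/3$ in place of $\varepsilon$. By the inequality of arithmetic and geometric means, the error is at most $\frac{\varepsilon}{3} \big( \frac{k}{m} \mucol + \frac{k}{n} \murow \big) \|X\|_2$. This is the bound of that theorem without its third, nonnegative, term.
\end{remark}

\section{Refinement based on shrinkage}
\label{sec:shrinkage}

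The estimate $\|w\| \leq \|u\|$ is wasteful for the large entries of $X$, where $u_i$ and $v_j$ are nearly parallel. Shrinking the approximant towards zero trades some accuracy on these entries for accuracy on the small ones. We state the outcome for an arbitrary factorization.

\begin{theorem}
\label{theorem:shrinkage}
Let $X = AB^T$ with $A \in \Real^{m \times k}$ and $B \in \Real^{n \times k}$. For every $r \in \N$, there is a matrix $Y$ of rank at most $r$ with
\begin{equation*}
    \|X - Y\|_{\max} \leq \rho(A,B) \sqrt{1 - (mn)^{-2/r}} \leq \rho(A,B) \sqrt{\frac{2 \log(mn)}{r}}.
\end{equation*}
If $\rank(X) = k \geq r$, then $Y$ can be chosen of rank exactly $r$.
\end{theorem}
\begin{proof}
For $mn = 1$, take $Y = X$. Otherwise, define $t > 0$ by $(1 + t^2)^{r/2} = mn$ and write $\rho = \rho(A,B)$. Let $Z = (AG)(BG)^T D$ with $G$ and $D$ as in \eqref{eq:scaled}. Its rank is at most $r$ and, as before, almost surely equals $r$ when $\rank(X) = k \geq r$. In Lemma~\ref{lemma:ratio} we have $\|w\|^2 \|v\|^2 = \|u\|^2 \|v\|^2 - (u^T v)^2$, so the union bound shows that, with positive probability,
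\begin{equation*}
    |X(i,j) - Z(i,j)| \leq t \sqrt{\rho^2 - X(i,j)^2} \quad \text{for all } i, j.
\end{equation*}
For such $Z$, put $Y = Z / (1 + t^2)$. With $x = X(i,j)$, the Cauchy--Schwarz inequality yields
\begin{equation*}
    |x - Y(i,j)| = \frac{|t^2 x + x - Z(i,j)|}{1 + t^2} \leq \frac{t}{1 + t^2} \Big( t|x| + \sqrt{\rho^2 - x^2} \Big) \leq \frac{t \rho}{\sqrt{1 + t^2}} = \rho \sqrt{1 - (mn)^{-2/r}}.
\end{equation*}
The second inequality of the theorem follows from $1 - e^{-s} \leq s$.
\end{proof}

In view of \eqref{eq:rows}, the constant $3$ in Theorem~\ref{theorem:main} can thus be replaced with $2$. As an example, let $m = n = 10^5$ and ask for the error $0.1 \cdot \rho(A,B)$. Theorem~\ref{theorem:jkn} guarantees it at rank $19530$, and Theorem~\ref{theorem:shrinkage} at rank $4606$.

\section{Discussion}
\label{sec:discussion}

The source of the simplification is visible in the notation of Lemma~\ref{lemma:ratio}. For $\|v\| = 1$, the errors of the approximants \eqref{eq:standard} and \eqref{eq:scaled} in one entry are, respectively,
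\begin{equation*}
    (u^T v) \left( \frac{\|g\|^2}{r} - 1 \right) + \frac{h^T g}{r} \qquad \text{and} \qquad \frac{h^T g}{\|g\|^2}.
\end{equation*}
The first expression is small for all $u$ and $v$ only if $\|g\|^2 / r$ is close to one, so any analysis of \eqref{eq:standard} has to contain a two-sided concentration bound for a chi-squared variable. In \cite{srebro, alon2013, udell}, the corresponding step is inside the Johnson--Lindenstrauss lemma, whose elementary proof \cite{dasgupta} optimizes two Chernoff bounds. In \cite{budzinskiy}, it is inside the Hanson--Wright inequality \cite{rudelson}. The direct proof in \cite[Appendix~C]{juditsky} diagonalizes a quadratic form, computes its moment generating function on a restricted range, bounds the logarithm to second order, tunes the Chernoff parameter and treats the two tails in turn. The second expression requires none of these steps, and we never show that $\|g\|^2$ is close to its mean. Another known route, replacing one of the compressed factors with its signs, is analyzed in \cite{zandieh} through moment estimates and Bernstein's inequality; these are not needed here either.

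The argument has limits, though none of them affects Theorem~\ref{theorem:source}. It needs Gaussian entries, whereas the construction in \cite{budzinskiy} also works with sub-Gaussian ones. It treats rows and columns differently, so $Y$ need not be symmetric when $X$ is. Finally, it does not reach the rank $\mathcal{O}(\varepsilon^{-2} \log(2 + \varepsilon^2 n))$ that Alon and Klartag \cite[Theorem~1.2]{alonklartag} obtained for $m = n$ with tools from convex geometry, which is smaller when $\varepsilon$ is close to $n^{-1/2}$.

\end{document}
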